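# Beyond the spectrum: The largest learning rate of decentralized SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Workers that average their models can use a larger learning rate than a single worker. We determine how much larger, for decentralized SGD on strongly convex problems whose data is shared and can be fit exactly. Existing guarantees for such learning rates bound the second moment of the error. We ask whether the run itself converges, and give necessary as well as sufficient conditions. The threshold is set by small groups of workers that hold on to their errors, and it is an explicit function of their sizes and Dirichlet eigenvalues. For gradient noise with a $p$-th moment, $1<p\le2$, our almost-sure convergence and divergence results match up to a logarithm on every bounded-degree graph, whatever its size. For well-conditioned problems of low dimension, we obtain a different threshold, up to polylogarithmic factors on every graph. Second moments can be very pessimistic. On least squares with $m$ nearly orthogonal examples, a large constant-degree expander gains a constant factor every $O(\log m)$ steps, while the same gain in mean square takes $\Omega(\sqrt m)$ steps at any learning rate.

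## 1 Introduction

In decentralized SGD (D-SGD) [14], each of $n$ workers takes a stochastic gradient step and then averages with its neighbors:

$$x_i^{t+1}=\sum_{j=1}^n w_{ij}\big(x_j^t-\eta\nabla f_{\xi_j^t}(x_j^t)\big),\qquad x_i^0=x^0\in\mathbb R^d. \tag{1}$$

The samples $\xi_j^t$ are i.i.d. The gossip matrix $W=(w_{ij})$ is symmetric and non-negative, and its rows sum to one.

Let $L$ be the smoothness of the objective and $\zeta\ge L$ that of the sampled losses. A single worker can use a learning rate of order $1/\zeta$, and all-to-all averaging allows $\min(n/\zeta,1/L)$. Vogels, Hendrikx and Jaggi [19] identified this increase as the main benefit of sparse averaging too. They introduced an *effective number of neighbors*, which gives the exact second moment of D-SGD on a random quadratic and a sufficient condition for convex objectives.

This leaves open how large a learning rate a given graph supports. A sufficient condition does not locate the point of failure. An exact second moment does not locate it either, because rare events can make the second moment explode while almost every run converges.

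We answer this question with a local version of the spectral gap. For a non-empty set $S$ of workers, let

$$\lambda(S)=1-\lambda_{\max}(W_{SS})\in[0,1],$$

where $W_{SS}$ is the principal submatrix. This Dirichlet eigenvalue is the rate at which gossip carries errors out of $S$. For $1\le p\le2$, define

$$\eta_p(W)=\min_{S\neq\emptyset}\ \max\left\{\frac{|S|}{\zeta},\ \Big(\frac{|S|}{\zeta}\Big)^{1-1/p}\Big(\frac{\lambda(S)}{L}\Big)^{1/p}\right\}. \tag{2}$$

The condition $\eta\le\eta_p(W)$ asks every group either to be large enough to average its own noise, or to pass that noise on quickly.

We first study an over-parameterized toy problem, on which D-SGD converges far beyond the mean-square limit (Section 3). We then show that $\eta_p(W)$ is the worst-case threshold for almost-sure convergence when the noise is measured by its $p$-th moment (Section 4). Under the usual second-moment assumption, the threshold is $\eta_2(W)$ if the dimension is unrestricted, and $\eta_1(W)$ for well-conditioned problems of low dimension. Finally, we evaluate these thresholds on common topologies and show that the eigenvalues of $W$ do not determine them (Section 5).

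## 2 Related work

**Decentralized SGD.** The analysis of Koloskova et al. [13] restricts the learning rate through the spectral gap. Takezawa et al. [16] bring the whole spectrum into the noise term, but keep the gap in the linear convergence term. Versini et al. [18] describe the stationary law at learning rates that a single worker could already use. The closest work is [19] and its extension [20], which do prove that sparse averaging allows larger learning rates. Our Lyapunov function is an $\ell^p$ version of theirs. To our knowledge, no earlier result gives matching conditions for almost-sure convergence and divergence on general graphs.

**Almost-sure stability.** For centralized SGD, mean-square thresholds under interpolation appear in [15], and it is known that Lyapunov exponents and second moments can disagree [5, 10]. Gürbüzbalaban et al. [9] study heavy tails for a variant of D-SGD, and bound its Lyapunov exponent through the norm of one step. Convergence rates under heavy-tailed noise are studied in [2]. Proving instability with a negative power of a norm is a classical idea [12].

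**Directed polymers.** On quadratics, (1) is a directed polymer with matrix weights. Fractional moments, and phases that second moments miss, are familiar in that field [6, 11]. They motivated our approach, although we use none of those results.

**The spectral profile.** The smallest $\lambda(S)$ among sets of bounded size is the Faber–Krahn or spectral profile, a standard tool for heat kernels and mixing times [7, 8]. Our Lemma 2 adapts the truncation argument used there and in [1].

## 3 A toy problem: D-SGD on over-parameterized least squares

The workers share $m\ge2$ examples $(a_k,y_k)$ and sample uniformly from the losses $f_k(x)=\frac12(a_k^\top x-y_k)^2$. Let $H=(a_k^\top a_l)_{k,l}$ be the Gram matrix, and let $r_i^t=(a_k^\top x_i^t-y_k)_k$ be the residual of worker $i$. With many more parameters than examples, normalized random features have $H\approx I$. Then $\zeta\approx1$ and $L\approx1/m$.

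A step with $\eta\gg1$ multiplies one coordinate of the residual by about $-\eta$. The second moment counts this overshoot at once, with weight $\eta^2$. The run, however, usually has time to spread it over many workers before that coordinate is sampled again nearby. Lower moments capture this difference.

**Definition 1.** For $1<p\le2$ and $0\le\gamma<1$, the *effective number of neighbors of order $p$* is given by

$$n_p(\gamma)^{1-p}=\max_j\ (1-\gamma)\sum_{k\ge1}\gamma^{k-1}\sum_i (W^k)_{ij}^{\,p}.$$

It lies between $1$ and $n$. For $p=2$, it is the quantity of [19], taken at the worst worker.

**Theorem 1.** Let $1<p\le2$ and $\|H-I\|_2\le\frac12m^{1/2-1/p}$.

(a) If $\eta\le m$ and $(\eta/n_p(\gamma))^{p-1}\le1/144$ for $\gamma=\frac{4m-2\eta}{4m-\eta}$, then every worker satisfies
$$\mathbb E\|r_i^t\|_p^p\le2\Big(1-\frac\eta{4m}\Big)^t\|r^0\|_p^p.$$

(b) If $\eta w_{ii}\ge3\sqrt m$, then $\mathbb E\|r_i^t\|_2^2\ge(9/8)^t\|r^0\|_2^2$.

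Consider an expander with self-weights bounded below, whose non-leading eigenvalues are at most $\rho<1$ in absolute value. There, (a) applies whenever

$$\eta\le\min\Big\{288^{-1/(p-1)}\,n,\ \big((p-1)(1-\rho)\,m/96\big)^{1/p}\Big\}. \tag{3}$$

The speedup therefore stays linear up to order $m^{1/p}$ workers. In mean square it ends at order $\sqrt m$, by (b).

Features drawn from $\mathcal N(0,I/d)$ with $d\ge m$ have $\|H-I\|_2=O(\sqrt{m/d})$ with high probability [17, Theorem 4.6.1]. The hypothesis thus holds once $d\ge Cm^{2/p}$, so adding parameters increases the learning rate that we can guarantee.

For large $m$, $d\ge Cm^2$ and $n\ge m^2$, take $p=1+6/\log m$. Then (3) allows $\eta\asymp m/\log m$, and the error contracts on a time scale of $\log m$ steps. In contrast, a bounded second moment requires $\eta=O(\sqrt m)$. At such learning rates, even the mean $\mathbb Er_i^t=(I-\eta H/m)^tr^0$ needs $\Omega(\sqrt m)$ steps to halve. Appendix C contains the proofs.

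## 4 Theoretical analysis

We now turn to general objectives. We write $|\cdot|$ for the Euclidean norm, place the minimizer at $0$, and set $\Lambda=\log(e\zeta/L)\ge1$.

**Assumption A$_p$** ($1<p\le2$). Each $f_\xi$ is convex and differentiable. The objective $f=\mathbb Ef_\xi$ is $L$-smooth and $\mu$-strongly convex for some $\mu>0$. For all $x$,

$$\mathbb E|\nabla f_\xi(x)|^p\le\zeta^{p-1}\,\Psi(x),\qquad\text{where }\Psi(x)=|x|^{p-2}\langle\nabla f(x),x\rangle\text{ and }\Psi(0)=0.$$

Assumption A$_2$ is expected smoothness. By co-coercivity, it holds when all $f_\xi$ are $\zeta$-smooth and share the minimizer. This is the setting of [19] without noise at the optimum. For $p<2$, the noise may have infinite variance.

We say that D-SGD *converges* if, for some $p\in(1,2]$ and all $t$,

$$\frac1n\sum_i\mathbb E|x_i^t|^p\le\frac1{\eta L}\Big(1-\frac{\eta\mu}{50}\Big)^t|x^0|^p. \tag{4}$$

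By Markov's inequality and the Borel–Cantelli lemma, all workers then converge linearly, almost surely. We say that it *diverges* if $\max_i|x_i^t|$ almost surely grows exponentially, from every $x^0\ne0$.

**Theorem 2.** Let $1<p\le2$ and $\max_{ij}w_{ij}\ge w>0$. There are positive constants $c_p$ and $C_{p,w}$, depending only on their indices, with the following properties.

(a) If $\eta\le c_p\,\eta_p(W)/\Lambda^{1/p}$, then (4) holds, with this $p$, for every problem that satisfies A$_p$.

(b) If $\eta\ge C_{p,w}\,\eta_p(W)$, then D-SGD diverges on some least-squares problem that satisfies A$_p$ with $\mu\ge L/16$.

One can take $w=1/(\Delta+1)$ for graphs of maximum degree $\Delta$, and $w=1/2$ for lazy gossip on any graph. The gap between (a) and (b) does not depend on the number of workers, the spectral gap, the dimension or the condition number.

For $p=2$, the theorem shows that mean-square analysis loses almost nothing in the worst case. The hard problems may need many dimensions, however. In low dimension, the same assumption gives a different threshold.

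**Theorem 3.** There are absolute constants $c,C>0$ such that the following holds for every gossip matrix.

(a) D-SGD converges on every problem that satisfies A$_2$ in dimension $d$, with $\kappa=L/\mu$, provided that
$$\eta\le c\,\min_{S\ne\emptyset}\max\Big\{\frac{|S|}\zeta,\ \frac{\lambda(S)}{L\,d\kappa\Lambda^2}\Big\}.$$
In particular, $\eta\le c\,\eta_1(W)/(d\kappa\Lambda^2)$ suffices.

(b) If $\eta\ge C\eta_1(W)$, then D-SGD diverges on some least-squares problem that satisfies A$_2$ with $\kappa\le16$ and $d\le C\Lambda^2$.

Take the class of problems with $d\le d_0$ and $\kappa\le\kappa_0$, where $d_0\ge C\Lambda^2$ and $\kappa_0\ge16$ are polynomial in $\Lambda$. Up to powers of $\Lambda$, D-SGD converges on this whole class exactly when **every group of fewer than $\eta\zeta$ workers loses its errors at rate at least $\eta L$.**

*Proof sketch (Theorems 2 and 3).* For convergence, we measure the $\ell^p$ error that would remain after a random number of further gossip steps, of order $1/(\eta L)$. In this measure, gossip dissipates enough to pay for evaluating gradients at different points, and the noise enters through $n_p(\gamma)$. If $n_p(\gamma)$ is small, some column of $W^k$ spreads slowly. Its level sets are then small and have small $\lambda(S)$.

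For divergence, the difficulty is that workers outside $S$ may cancel the error that grows inside. We follow a single weighted average $Z_t$ of the models. Its weights are chosen so that gossip expands $Z_t$, up to a perturbation that involves only workers in $S$. We then build data whose noise is nearly isotropic and has a truncated Cauchy magnitude. Outside $S$, this noise cannot increase $\mathbb E|Z_t|^{-1}$. Inside $S$, it absorbs the perturbation except at very small scales. As a result, $\mathbb E|Z_t|^{-1}$ decays geometrically. ∎

Appendices D and E give the full proofs. They also contain a convergence theorem in terms of $n_p(\gamma)$ and a divergence theorem for each individual set $S$.

## 5 Analysis of common topologies

Let $\chi=\zeta/L$. For nearest-neighbor averaging on a torus of fixed dimension $D$, Appendix B gives

$$L\eta_p(W)\asymp\min\big\{n/\chi,\ \chi^{-\max\{1-1/p,\ 2/(D+2)\}}\big\}.$$

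Bounded-degree expanders correspond to $D=\infty$. The table shows the order of $\eta L$ on large graphs.

| Topology | Guaranteed by [19, Theorem 1] | $L\eta_2$ (any dimension) | $L\eta_1$ (low dimension) |
|---|---|---|---|
| Ring | $\chi^{-3/4}$ | $\chi^{-2/3}$ | $\chi^{-2/3}$ |
| Torus, $D\ge3$ | $\chi^{-2/3}$ | $\chi^{-1/2}$ | $\chi^{-2/(D+2)}$ |
| Expander | $\chi^{-1/2}$ | $\chi^{-1/2}$ | $1$ |

Second moments do not separate a three-dimensional torus from an expander. On low-dimensional problems the two differ polynomially, and the expander supports nearly the learning rate of exact gradient descent.

Graphs with equal spectra can differ even more. Let $n\ge\chi$ be even, split the workers into two blocks, and let $\Pi$ average within each block. The matrix
$$W=(1-\chi^{-1})\,\Pi+\chi^{-1}\,\mathbf 1\mathbf 1^\top/n$$
has eigenvalues $1,\,1-\chi^{-1},\,0,\dots,0$, whatever the block sizes. With equal blocks, $n_2(\gamma)\ge n/2$, and Theorem 4 below allows $\eta=1/(640L)$ under A$_2$. If one block is a single worker, then $\eta_1(W)=1/\zeta$, and D-SGD can diverge at $\eta=C/\zeta$. The same spectrum thus admits both the full speedup and none.

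## 6 Conclusion

The largest safe learning rate of D-SGD is set by its worst small group of workers, through (2). This suggests choosing topologies in which all small sets expand. It also shows that an exploding second moment is not, by itself, a reason to lower the learning rate.

Our thresholds are worst-case over problems and leave logarithmic gaps. The divergent instances depend on $\eta$ and $S$, and they satisfy expected rather than uniform smoothness. We have not proved matching divergence in constant dimension, or for the fixed dataset of Section 3. Momentum, heterogeneous data and non-convex objectives also remain open.

## References

[1] S. Arora, B. Barak, D. Steurer. Subexponential algorithms for unique games and related problems. *J. ACM*, 2015.

[2] A. Armacki, H. Cai, A. H. Sayed. Decentralized SGD under heavy-tailed noise: optimal convergence rates and the role of gradient clipping. arXiv:2610.10527.

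[3] B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 1965.

[4] B. Bollobás, I. Leader. Edge-isoperimetric inequalities in the grid. *Combinatorica*, 1991.

[5] D. Chemnitz, M. Engel. Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. *JMLR*, 2025.

[6] B. Derrida, M. R. Evans, E. R. Speer. Mean field theory of directed polymers with random complex weights. *Comm. Math. Phys.*, 1993.

[7] S. Goel, R. Montenegro, P. Tetali. Mixing time bounds via the spectral profile. *Electron. J. Probab.*, 2006.

[8] A. Grigor'yan. Heat kernel upper bounds on a complete non-compact manifold. *Rev. Mat. Iberoamericana*, 1994.

[9] M. Gürbüzbalaban, Y. Hu, U. Şimşekli, K. Yuan, L. Zhu. Heavy-tail phenomenon in decentralized SGD. arXiv:2205.06689.

[10] M. Gürbüzbalaban, U. Şimşekli, L. Zhu. The heavy-tail phenomenon in SGD. *ICML*, 2021.

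[11] S. Junk. Fluctuations of partition functions of directed polymers in weak disorder beyond the $L^2$-phase. arXiv:2202.02907.

[12] R. Khasminskii. *Stochastic Stability of Differential Equations*. Springer, 2012.

[13] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. U. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.

[14] X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, J. Liu. Can decentralized algorithms outperform centralized algorithms? *NeurIPS*, 2017.

[15] S. Ma, R. Bassily, M. Belkin. The power of interpolation. *ICML*, 2018.

[16] Y. Takezawa, A. Koloskova, S. U. Stich. Improved convergence analysis of topology dependence in decentralized SGD. *ICML*, 2026. arXiv:2606.09154.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] L. Versini, P. Mangold, A. Dieuleveut. Tight analysis of decentralized SGD: a Markov chain perspective. arXiv:2601.07021.

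[19] T. Vogels, H. Hendrikx, M. Jaggi. Beyond spectral gap: the role of the topology in decentralized learning. *NeurIPS*, 2022. arXiv:2206.03093.

[20] T. Vogels, H. Hendrikx, M. Jaggi. Beyond spectral gap (extended). arXiv:2301.02151.

## A Notation and preliminaries

For $1<p\le2$, let $J(u)=|u|^{p-2}u$, with $J(0)=0$. The Bregman divergence of $|\cdot|^p$ is
$$B(x,u)=|x|^p-|u|^p-p\langle J(u),x-u\rangle\ge0.$$
Centering a random vector multiplies its $p$-th moment by at most $2^p\le4$. Part (i) below is the Euclidean form of the von Bahr–Esseen inequality [3].

**Lemma 1.**

(i) If $u$ is fixed and the $v_j$ are martingale differences, then $\mathbb E|u+\sum_jv_j|^p\le|u|^p+2\sum_j\mathbb E|v_j|^p$.

(ii) If $x\ne0$, then $|J(u)-J(x)|^2\le\frac2p|x|^{p-2}B(x,u)$.

(iii) If $|u|\le|x|/2$, then $B(x,u)\ge\frac{p-1}8|x|^p$.

*Proof.* We first show that $|J(u)-J(x)|^2\le4^{2-p}|u-x|^{2(p-1)}$. For fixed norms, the left side is affine in the cosine of the angle between $u$ and $x$, and the right side is concave. At cosine $\pm1$, the inequality follows from subadditivity and concavity of $t^{p-1}$. Integrating along a segment gives
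$$|u+v|^p\le|u|^p+p\langle J(u),v\rangle+2|v|^p,$$
and (i) follows by induction.

For (ii) and (iii), scale to $|x|=1$. Let $t=|u|$ and $\sigma=t^{p-1}$, and let $\omega$ be the cosine. With $\varphi(t)=1+(p-1)t^p-pt^{p-1}$,
$$B(x,u)=\varphi(t)+p\sigma(1-\omega),\qquad|J(u)-J(x)|^2=(1-\sigma)^2+2\sigma(1-\omega).$$
Bernoulli's inequality gives $t^p=\sigma\cdot\sigma^{1/(p-1)}\ge\sigma(1+\frac{\sigma-1}{p-1})$. Hence $\varphi(t)\ge(1-\sigma)^2$, which proves (ii). Finally, $\varphi(1)=0$ and $-\varphi'(t)\ge(p-1)(1-t)$ on $(0,1]$, which proves (iii). ∎

## B Topologies

Let $\mathcal E(v)=v^\top(I-W)v=\frac12\sum_{ij}w_{ij}(v_i-v_j)^2$. Then $\lambda(S)$ is the minimum of $\mathcal E(v)/|v|^2$ over non-zero $v$ supported on $S$. Testing (2) on a single worker shows that $1/\zeta\le\eta_p(W)\le1/L$.

For a worker $j$, let $q_k(j)=\sum_i(W^k)_{ij}^2$. This sequence starts at $q_0(j)=1$ and is non-increasing.

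**Lemma 2.** Fix $j$ and $0<N\le\zeta/L$, and let $I_j=\{k\ge0:q_k(j)>16/N\}$. There are non-empty sets $S_k$, $k\in I_j$, such that
$$|S_k|\le16/q_k(j)<N\qquad\text{and}\qquad\sum_{k\in I_j}\lambda(S_k)\le4\Lambda.$$

*Proof.* Write $q_k=q_k(j)$. Let $v$ be column $j$ of $W^k$, and let $z=(v+Wv)/2$. Then $z$ is a probability vector, $|z|^2\ge q_k/4$, and
$$\mathcal E(z)=\tfrac14v^\top(I+W)(I-W^2)v\le\tfrac12(q_k-q_{k+1}).$$
Let $S_k$ be the support of $z'=(z-q_k/16)_+$. It has at most $16/q_k$ elements. Moreover, $\mathcal E(z')\le\mathcal E(z)$ and $|z'|^2\ge|z|^2-q_k/8\ge q_k/8$. Therefore
$$\lambda(S_k)\le4(1-q_{k+1}/q_k)\le4\log(q_k/q_{k+1}).$$
The set $I_j$ is an initial segment of the integers, and we may assume it is non-empty. The terms with $k+1\in I_j$ telescope to at most $4\log(N/16)$. The last term, if there is one, is at most $1$. ∎

**Expanders.** If the non-leading eigenvalues are at most $\rho$ in absolute value, then $\lambda(S)\ge(1-\rho)(1-|S|/n)$ and $(W^k)_{ij}\le1/n+\rho^k$. The second bound gives $\sum_i(W^k)_{ij}^p\le n^{1-p}+\rho^{k(p-1)}$. Since $1-\rho^{p-1}\ge(p-1)(1-\rho)$,

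$$n_p(\gamma)^{1-p}\le n^{1-p}+\frac{1-\gamma}{(p-1)(1-\rho)}. \tag{5}$$

**Tori.** For $s\le n/2$, the standard Faber–Krahn estimate is $\min_{|S|=s}\lambda(S)\asymp s^{-2/D}$. It follows from edge isoperimetry [4] and Cheeger's inequality, and boxes attain it. Sets with more than $n/2$ workers contribute order $n/\chi$ to $L\eta_p$. For the other sets, we minimize
$$\max\{s/\chi,\ (s/\chi)^{1-1/p}s^{-2/(Dp)}\}.$$
The minimum is at $s=1$ if $p\ge1+2/D$, and at $s\asymp\chi^{D/(D+2)}$ otherwise, when the graph is that large. This gives the formula of Section 5.

The table's entries for [19] come from optimizing over $\gamma$ its condition
$$\eta\lesssim\min\Big\{\frac{n_2(\gamma)}{\zeta},\ \frac{1-\gamma\lambda_2(W)}{n_2(\gamma)L}\Big\}.$$
On large graphs, $n_2(\gamma)\asymp(1-\gamma)^{-1/2}$ for the ring, and $n_2(\gamma)\asymp(1-\gamma)^{-1}$ for the other two rows.

## C Over-parameterized least squares

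*Proof of Theorem 1.* Comparing the $\ell^p$ and $\ell^2$ norms on $\mathbb R^m$ gives $\|H-I\|_{p\to p}\le\frac12$. For $\eta\le m$, the matrix $M=I-\eta H/m$ therefore has $\|M\|_{p\to p}\le\theta:=1-\frac\eta{2m}$.

Let $\epsilon_j^t=H(\mathbf e_\xi\mathbf e_\xi^\top-I/m)r_j^t$, where $\xi=\xi_j^t$ is the sampled index and $\mathbf e_\xi$ is its basis vector. Ordered by time and then by worker, these are martingale differences, and
$$r_i^t=M^tr^0-\eta\sum_{k=1}^t\sum_j(W^k)_{ij}M^{k-1}\epsilon_j^{t-k}.$$
They satisfy $\mathbb E\|\epsilon_j^t\|_p^p\le(3/2)^p\,2^p\,\mathbb E\|r_j^t\|_p^p/m\le9\,\mathbb E\|r_j^t\|_p^p/m$.

(a) Let $R_t=\max_i\mathbb E\|r_i^t\|_p^p$. Applying Lemma 1(i) to each coordinate gives
$$\mathbb E\|r_i^t\|_p^p\le\theta^tR_0+\frac{18\eta^p}m\sum_{k=1}^t\theta^{k-1}\sum_j(W^k)_{ij}^p\,R_{t-k}.$$
Let $\bar\theta=1-\frac\eta{4m}$, so that $\gamma=\theta/\bar\theta$ and $\bar\theta(1-\gamma)=\frac\eta{4m}$. Suppose that $R_s\le2\bar\theta^sR_0$ for all $s<t$. The last term is then at most
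$$72\,(\eta/n_p(\gamma))^{p-1}\cdot2\bar\theta^tR_0\le\bar\theta^tR_0,$$
which completes the induction.

(b) The workers sample independently, so the conditional variance of $r_i^{t+1}$ is at least $\eta^2w_{ii}^2$ times that of $\epsilon_i^t$. Since $H\succeq I/2$, the latter is at least $\frac14(\frac1m-\frac1{m^2})\|r_i^t\|_2^2\ge\|r_i^t\|_2^2/(8m)$. Iterating proves the claim. ∎

Condition (3) follows from (5) and $1-\gamma\le\eta/(3m)$.

## D Convergence: missing proofs and additional results

### D.1 The Lyapunov function

For a configuration $x=(x_1,\dots,x_n)$, write $\|x\|^p=\sum_j|x_j|^p$. Given $0<\gamma<1$, let $\omega_k=(1-\gamma)\gamma^{k-1}$ and
$$U(x)=\sum_{k\ge1}\omega_k\|W^kx\|^p,\qquad G(x)=\|x\|^p-U(x),\qquad V(x)=\|x\|^p-\gamma G(x).$$
Shifting the sum gives $V(Wx)=U(x)$. Since $W^k$ is doubly stochastic,

$$G(x)=\sum_{k\ge1}\omega_k\sum_{i,j}(W^k)_{ij}\,B\big(x_j,(W^kx)_i\big)\ge0. \tag{6}$$

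In particular, $(1-\gamma)\|x\|^p\le V(x)\le\|x\|^p$.

Set $g_j=\nabla f(x_j)$, $x'=x-\eta g$ and $\epsilon_j=\nabla f_{\xi_j}(x_j)-g_j$. One step of D-SGD maps $x$ to $W(x'-\eta\epsilon)$, where $V$ takes the value $U(x'-\eta\epsilon)$.

**Lemma 3 (Gradient step).** If $\eta\le1/(2L)$, then $|x_j|/2\le|x_j'|\le|x_j|$ for all $j$, and
$$\|x\|^p-U(x')\ge e^{-2\eta L}\Big(G(x)+\frac\eta4\sum_j\Psi(x_j)\Big).$$

*Proof.* Let $x(s)=x-sg$ for $0\le s\le\eta$. Co-coercivity, $|g_j|^2\le L\langle x_j,g_j\rangle$, gives
$$\langle x_j(s),g_j\rangle\ge\tfrac12\langle x_j,g_j\rangle\ge|g_j|^2/(2L).$$
Thus $|x_j(s)|$ is non-increasing. It is at least $|x_j|/2$, because $|g_j|\le L|x_j|$. It also follows that $\Psi_j(s):=\langle J(x_j(s)),g_j\rangle\ge\Psi(x_j)/2$.

Take any $u$ and write $B=B(x_j(s),u)$. Lemma 1(ii) gives
$$p\,|J(u)-J(x_j(s))|\,|g_j|\le\sqrt{4pL\,B\,\Psi_j(s)}\le\tfrac p2\Psi_j(s)+2LB.$$
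Hence $p\langle J(u),g_j\rangle\ge\frac14\Psi(x_j)-2LB$. This also holds when $x_j=0$.

Let $h(s)=\|x\|^p-U(x(s))$, which is at least $G(x(s))$. Differentiating and using (6),
$$h'(s)=\sum_k\omega_k\sum_{i,j}(W^k)_{ij}\,p\big\langle J((W^kx(s))_i),g_j\big\rangle\ge\frac14\sum_j\Psi(x_j)-2Lh(s).$$
So $(e^{2Ls}h(s))'\ge\frac14\sum_j\Psi(x_j)$. Integrating from $h(0)=G(x)$ proves the lemma. ∎

**Lemma 4.** Let $\eta\le1/(2L)$, $0\le\nu\le\frac12$ and $\gamma=(1-\nu)e^{-2\eta L}$. Suppose that every configuration $x$ satisfies

$$\mathbb E\,U(x'-\eta\epsilon)\le U(x')+\nu G(x')+\frac\eta{40}\sum_j\Psi(x_j). \tag{7}$$

Then (4) holds.

*Proof.* Let $h=\|x\|^p-U(x')$. Since $G(x')\le h$, the first two terms on the right of (7) sum to at most $\|x\|^p-(1-\nu)h$. By Lemma 3 and $\gamma\ge1/(2e)$, the right side of (7) is at most
$$V(x)-\eta\Big(\frac\gamma4-\frac1{40}\Big)\sum_j\Psi(x_j)\le V(x)-\frac\eta{50}\sum_j\Psi(x_j).$$
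We have $\sum_j\Psi(x_j)\ge\mu\|x\|^p\ge\mu V(x)$, so $\mathbb EV(x^t)\le(1-\eta\mu/50)^t\,n|x^0|^p$. The claim follows from $V(x)\ge(1-\gamma)\|x\|^p\ge\eta L\|x\|^p$. ∎

### D.2 Main result

**Theorem 4.** Assume A$_p$. If $\eta\le1/(2L)$ and $\big(\eta\zeta/n_p(e^{-2\eta L})\big)^{p-1}\le1/320$, then (4) holds.

*Proof.* Take $\nu=0$. Lemma 1(i) and $\mathbb E|\epsilon_j|^p\le4\zeta^{p-1}\Psi(x_j)$ give
$$\mathbb E\,U(x'-\eta\epsilon)\le U(x')+8\eta\Big(\frac{\eta\zeta}{n_p(\gamma)}\Big)^{p-1}\sum_j\Psi(x_j),$$
which implies (7). ∎

### D.3 Obtaining Theorem 2(a)

Write $\bar\eta=\eta_p(W)$ and $\gamma=e^{-2\eta L}$. Fix $j$ and apply Lemma 2 with $N=\bar\eta\zeta$. For $k\in I_j$ we have $|S_k|/\zeta<\bar\eta$, so the second term in (2) must be at least $\bar\eta$. This gives
$$\lambda(S_k)\ge\bar\eta L\,(N/|S_k|)^{p-1}\ge\bar\eta L\,(Nq_k(j)/16)^{p-1}.$$
For $k\notin I_j$ we have $Nq_k(j)/16\le1$. Hölder's inequality gives $\sum_i(W^k)_{ij}^p\le q_k(j)^{p-1}$, and $\omega_k\le2\eta L$. Therefore
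$$(\eta\zeta)^{p-1}\sum_k\omega_k\sum_i(W^k)_{ij}^p\le\Big(\frac{16\eta}{\bar\eta}\Big)^{p-1}\Big(1+2\eta L\,\frac{4\Lambda}{\bar\eta L}\Big)\le16\Big(\frac\eta{\bar\eta}\Big)^{p-1}+128\Lambda\Big(\frac\eta{\bar\eta}\Big)^p.$$
With $c_p=10^{-5/(p-1)}$, the right side is at most $144\cdot10^{-5}<1/320$, and $\eta\le1/(2L)$. Theorem 4 applies. ∎

### D.4 Obtaining Theorem 3(a)

Take $c=10^{-8}$ and $N=\eta\zeta/c$. The hypothesis, tested on a single worker, gives $\eta\le c/L$ and thus $N\le\zeta/L$. If $N\le1$, Theorem 4 applies with $p=2$.

Assume now that $N>1$. Every $S$ with $|S|<N$ has $\lambda(S)\ge\eta Ld\kappa\Lambda^2/c$. Applying this to a single worker and to the sets of Lemma 2 gives

$$\eta Ld\kappa\Lambda^2\le c,\qquad|I_j|\le\frac{4c}{\eta Ld\kappa\Lambda}\quad\text{for all }j. \tag{8}$$

**First moment of the noise.** Assumption A$_2$ at $0$ shows that $0$ minimizes $f_\xi$ almost surely. For $z,a\in\mathbb R^d$ and $\tau>0$, convexity then gives
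$$\tau\langle\nabla f_\xi(z),a\rangle_+\le f_\xi(z+\tau a)-f_\xi(0).$$
Averaging over $\xi$ and $a\sim\mathcal N(0,I)$,
$$\frac{\tau}{\sqrt{2\pi}}\,\mathbb E|\nabla f_\xi(z)|\le\langle\nabla f(z),z\rangle+\frac{Ld\tau^2}2.$$
The best $\tau$ yields $\mathbb E|\nabla f_\xi(z)|\le\sqrt{4\pi dL\langle\nabla f(z),z\rangle}$.

We interpolate with A$_2$ by Hölder's inequality and use $\langle\nabla f(z),z\rangle\ge\mu|z|^2$. This gives
$$\mathbb E|\nabla f_\xi(z)|^p\le(4\pi d\kappa)^{1-p/2}\zeta^{p-1}\Psi(z).$$
Choose $p=1+1/\Lambda$, so that $(\eta\zeta)^{p-1}\le e$. With $\Theta=40\sqrt{d\kappa}$, we obtain

$$\eta^p\,\mathbb E|\epsilon_j|^p\le\eta\Theta\,\Psi(x_j). \tag{9}$$

**Verifying (7).** Set $\nu=64\eta L\Theta\Lambda$, and let $\gamma$ be as in Lemma 4. By (8), $\nu\le\frac12$. Also $\omega_k\le1-\gamma\le66\eta L\Theta\Lambda$.

Fix $k$ and $i$, and write $P=W^k$ and $u=(Px')_i$. Call $j$ *diluted* if $k\notin I_j$ and $|x_j'|\le2|u|$. A diluted $j$ has $|x_j|\le4|u|$. Jensen's inequality and A$_2$ give
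$$\mathbb E\Big|u-\eta\sum_{j\text{ diluted}}P_{ij}\epsilon_j\Big|^p\le\Big(|u|^2+\eta^2\zeta\sum_{j\text{ diluted}}P_{ij}^2\langle g_j,x_j\rangle\Big)^{p/2}\le|u|^p+4\eta^2\zeta\sum_{j\text{ diluted}}P_{ij}^2\Psi(x_j).$$
If $u=0$, the diluted workers are at $0$ and the bound is trivial. By Lemma 1(i) and (9), including any other worker $j$ adds at most $2\eta\Theta P_{ij}\Psi(x_j)$.

We now sum over $i$ and $k$ with weights $\omega_k$. There are three kinds of terms.

* **Diluted terms.** These have $q_k(j)\le16c/(\eta\zeta)$, so worker $j$ contributes at most $64c\,\eta\Psi(x_j)$.
* **Terms with $|x_j'|>2|u|$.** Lemma 1(iii) gives $\Psi(x_j)\le4L|x_j'|^p\le32L\Lambda\,B(x_j',u)$. By (6), these terms contribute at most $\nu G(x')$ in total.
* **Terms with $k\in I_j$.** By (8), worker $j$ contributes at most $2\eta\Theta(1-\gamma)|I_j|\Psi(x_j)\le528\cdot1600\,c\,\eta\Psi(x_j)$.

Since $(64+528\cdot1600)\,c<1/40$, inequality (7) holds, and Lemma 4 concludes the proof. ∎

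## E Divergence: missing proofs

### E.1 The data distribution

Let $0<\alpha\le K$ and $d\ge13$. Let $Y$ take values in $[\alpha,K]$, with $\mathbb P(Y\ge u)=\alpha/u$ on that interval. Then
$$\mathbb EY=\alpha\big(1+\log(K/\alpha)\big),\qquad\mathbb EY^p\le\frac p{p-1}\,\alpha K^{p-1}.$$
Take $a_1,\dots,a_4\sim\mathcal N(0,I_d)$, independent of each other and of $Y$, and set
$$\delta=\frac2{\sqrt{d-4}},\qquad A=\frac{\delta Y}4\sum_{l=1}^4a_la_l^\top,\qquad\ell=\delta\,\mathbb EY.$$
Then $\mathbb EA=\ell I$. This is the toy problem of [19] with batches of four and a random weight.

For fixed $y\ne0$, split each $a_l$ along $y$ and $y^\perp$. In distribution,

$$Ay=\delta Y\Big(Qy+\tfrac12|y|\sqrt Q\,a_\perp\Big). \tag{10}$$

Here $Q$ has density $4qe^{-2q}$, the vector $a_\perp$ is standard Gaussian in $y^\perp$, and $Y,Q,a_\perp$ are independent. In particular, $\mathbb E[\,|Ay|^2\mid Y]=\frac{d+5}{d-4}Y^2|y|^2\le2Y^2|y|^2$, so

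$$\mathbb E|Ay|^p\le\frac4{p-1}\,\alpha K^{p-1}|y|^p. \tag{11}$$

### E.2 The noise of one worker

**Lemma 5.** If $a$ is standard Gaussian in a subspace of dimension $d-1$, then
$$\mathbb E|z+\sigma a|^{-1}\le\big(|z|^2+(d-4)\sigma^2\big)^{-1/2}.$$

*Proof.* Let $F(z,v)=(|z|^2+v)^{-1/2}$, and let $\Delta$ be the Laplacian in the subspace. For $v>0$,
$$\Delta F\le-(d-1)F^3+3|z|^2F^5\le-(d-4)F^3=2(d-4)\,\partial_vF.$$
By the heat equation, $\tau\mapsto\mathbb EF\big(z+\sqrt\tau a,\,(d-4)(\sigma^2-\tau)\big)$ is non-increasing on $[0,\sigma^2)$. Fatou's lemma at $\tau=\sigma^2$ gives the claim. ∎

**Lemma 6.** There is an absolute constant $\varepsilon\in(0,\frac14]$ with the following property. If $\ell\le\varepsilon\alpha$ and $0\le b\le\varepsilon\alpha$, then for all $z,y\in\mathbb R^d$,
$$\mathbb E\,\big|z+(\ell-b)y-Ay\big|^{-1}\le(1+b/K)\,|z|^{-1}.$$

*Proof.* We use the convention $1/0=\infty$. By homogeneity, we may assume that $|z|=1$ and $r:=|y|>0$. Let
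$$X=\ell-b-\delta YQ,\qquad R=rY\sqrt Q.$$
By (10) and Lemma 5, the left side is at most $\mathbb E[1/h']$, where $h'=(|z+Xy|^2+R^2)^{1/2}$.

We have $\mathbb EX=-b$ and $\mathbb E|X|\le2\varepsilon\alpha$. Since $\delta\le\ell/\alpha\le\varepsilon$, we also have $|X|\le\varepsilon Y(1+Q)$. Hence
$$\rho:=r|X|/R\le\varepsilon(1+Q)/\sqrt Q.$$

**Expansion.** Let $h=(1+R^2)^{1/2}$. From $h'^2=h^2+2X\langle z,y\rangle+r^2X^2$, we get the identity
$$\frac1{h'}-\frac1h+\frac{X\langle z,y\rangle}{h^3}=\frac{(h'-h)^2(h'+2h)}{2h^3h'}-\frac{r^2X^2}{2h^3}.$$
Since $|h'-h|\le r|X|$, the right side is at most $r^2X^2/(h^2h')$. Since $h'\ge R$, we have $h\le(1+\rho)h'$. The right side is therefore at most $\rho^2(1+\rho)\min(R^2,1)$.

Let $\Gamma=\mathbb E\min(r^2Y^2,1)$. The ratio of $\min(R^2,1)$ to $\min(r^2Y^2,1)$ lies between $\min(Q,1)$ and $\max(Q,1)$. We also have
$$1-h^{-1}\ge\tfrac14\min(R^2,1),\qquad0\le1-h^{-3}\le\min(1,\tfrac32R^2).$$
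The variable $Q$ is independent of $Y$, and it has all moments of order greater than $-2$. We write $X/h^3=X-X(1-h^{-3})$ and take expectations. For absolute constants $c_1,C_1>0$, this gives

$$\mathbb E[1/h']\le1-(c_1-C_1\varepsilon^2)\,\Gamma+rb+r\,\mathbb E\big[|X|\min(1,\tfrac32R^2)\big]. \tag{12}$$

**Small scales: $r\le1/K$.** Here $rb\le b/K$ and $rY\le1$. The last term in (12) is at most $\frac32\varepsilon\,\mathbb E[Q(1+Q)]\,\Gamma\le4\varepsilon\Gamma$.

**Intermediate scales: $1/K<r\le2/\alpha$.** Here $\Gamma\ge\mathbb P(Y\ge1/r)=\min(\alpha r,1)\ge\alpha r/2$. The last two terms in (12) sum to at most $3\varepsilon\alpha r\le6\varepsilon\Gamma$.

**Large scales: $r>2/\alpha$.** Directly, $\mathbb E[1/h']\le\mathbb E[1/R]\le\mathbb E[Q^{-1/2}]/(\alpha r)<1$, because $\mathbb E[Q^{-1/2}]=\sqrt{\pi/2}$.

Any $\varepsilon\le\frac14$ with $C_1\varepsilon^2+6\varepsilon\le c_1$ proves the claim in all three cases. ∎

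### E.3 Main result

**Theorem 5.** Let $1<p\le2$ and $\eta\le2/L$, and let $S$ have $\lambda:=\lambda(S)<1$. Suppose that

$$\Big(\frac{|S|}{\eta\zeta}\Big)^{p-1}\Big(1+\frac\lambda{\eta L}\Big)\le\frac{\varepsilon^2(p-1)(1-\lambda)^p}{512}. \tag{13}$$

Then there is a least-squares problem that satisfies A$_p$, with $f(x)=\frac\mu2|x|^2$ and $\mu\ge L/16$, on which
$$\mathbb E\Big[\big(\max_i|x_i^t|\big)^{-1}\Big]\le e^{-\eta Lt/16}\,|x^0|^{-1}\qquad\text{for all }t.$$
In particular, D-SGD diverges on this problem.

*Proof.* **The instance.** Set
$$\ell_0=\frac{\eta L}8\le\frac14,\qquad\theta=4\ell_0+\lambda\le2,\qquad\alpha=\frac{2\theta}{\varepsilon(1-\lambda)},\qquad K=\frac{4|S|}{\varepsilon(1-\lambda)}\ge\alpha.$$
Take $d=4+\lceil(2\,\mathbb EY/\ell_0)^2\rceil$. Then $d\ge13$ and $\ell_0/2\le\ell\le\ell_0\le\varepsilon\alpha$.

Let $f_\xi(x)=x^\top Ax/(2\eta)$, so that $\mu=\ell/\eta\in[L/16,L/8]$. Assumption A$_p$ asks that $\mathbb E|Ax|^p\le(\eta\zeta)^{p-1}\ell\,|x|^p$. This follows from (11) and (13), because
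$$\alpha K^{p-1}\le\frac{8\theta|S|^{p-1}}{\varepsilon^2(1-\lambda)^p}\qquad\text{and}\qquad\frac\theta\ell\le16\Big(1+\frac\lambda{\eta L}\Big).$$

**The weights.** Let $\phi\ge0$ be a Perron vector of $W_{SS}$, extended by zero. Then $W\phi\ge(1-\lambda)\phi$ entrywise. The vector $v=\sum_{k\ge0}(1+\theta)^{-k}W^k\phi$ satisfies
$$Wv=(1+\theta)(v-\phi),\qquad v-\phi\ge\frac{1-\lambda}{\theta+\lambda}\,\phi.$$
Define $\beta_j=(1+\theta)\phi_j/(Wv)_j$ if $\phi_j>0$, and $\beta_j=0$ otherwise. Then $\beta_j$ vanishes outside $S$, and
$$(1+\theta)v_j=(1+\beta_j)(Wv)_j,\qquad0\le\beta_j\le\frac{\theta+\lambda}{1-\lambda}\le\varepsilon\alpha.$$

**One step.** Let $Z_t=\sum_jv_jx_j^t$, $y_j=(Wv)_jx_j^t$ and $b_j=(1-\ell)\beta_j$. Let $A_j$ be the sample of worker $j$ at time $t$. By symmetry of $W$, we have $Z_{t+1}=\sum_j(I-A_j)y_j$. We also have $(1+\theta)Z_t=\sum_j(1+\beta_j)y_j$. Combining the two,
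$$Z_{t+1}=(1-\ell)(1+\theta)Z_t+\sum_j\big[(\ell-b_j)y_j-A_jy_j\big].$$
Given the past, the summands are independent. Applying Lemma 6 to them one at a time gives
$$\mathbb E\big[\,|Z_{t+1}|^{-1}\bigm|x^t\big]\le\frac{\prod_{j\in S}(1+b_j/K)}{(1-\ell)(1+\theta)}\,|Z_t|^{-1}.$$

The numerator is at most $\exp(|S|\varepsilon\alpha/K)=e^{\varepsilon\theta/2}\le e^{\theta/8}$. Since $\theta\le2$ and $\ell\le\min(\frac14,\frac\theta4)$, we have $\log(1+\theta)\ge0.54\,\theta$ and $-\log(1-\ell)\le0.29\,\theta$. The denominator is thus at least $e^{\theta/4}$.

It follows that $\mathbb E|Z_t|^{-1}\le e^{-\theta t/8}|Z_0|^{-1}$. The stated bound now follows from $\theta\ge\eta L/2$ and $|Z_t|\le(\sum_jv_j)\max_i|x_i^t|$, which is an equality at $t=0$. Markov's inequality and the Borel–Cantelli lemma give almost-sure exponential growth. ∎

### E.4 Obtaining Theorems 2(b) and 3(b)

If $\eta>2/L$, the noiseless problem $f_\xi(x)=\frac L2x^2$ in dimension one satisfies A$_p$, and D-SGD diverges on it. We may therefore assume that $\eta\le2/L$.

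**Theorem 2(b).** Write $\bar\eta=\eta_p(W)$ and $\eta=M\bar\eta$ with $M\ge1$. A minimizer $S$ of (2) has
$$|S|\le\bar\eta\zeta\qquad\text{and}\qquad\lambda(S)|S|^{p-1}\le\bar\eta^{\,p}\zeta^{p-1}L.$$
If $\lambda(S)>\frac12$, replace $S$ by $\{i,j\}$, where $w_{ij}\ge w$ and possibly $i=j$. This at most doubles $|S|$ and $\lambda(S)$. In either case, we now have $1-\lambda(S)\ge w/2$. The left side of (13) is at most $2M^{1-p}+4M^{-p}$. So (13) holds once $M$ exceeds a constant that depends only on $p$ and $w$.

**Theorem 3(b).** Write $\eta=M\eta_1(W)$ with $M\ge4$. A minimizer $S$ of (2) for $p=1$ has $|S|\le\eta\zeta/M$ and $\lambda(S)\le\eta L/M\le\frac12$. Thus (13) holds with $p=2$ once $M\ge4096/\varepsilon^2$. In the instance of Theorem 5, $\alpha/\ell_0=O(1)$ and $K/\alpha=2|S|/\theta\le\zeta/L$. Hence $\mathbb EY/\ell_0=O(\Lambda)$ and $d=O(\Lambda^2)$. ∎
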